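# A short proof that large-β₂ RMSprop converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Li, Hong and Sun (2021) proved that shuffled RMSprop with $\beta_2$ close to 1 reaches a neighborhood of the critical points, with no bound assumed on the gradients. We give a short, self-contained proof of their theorem. By the triangle inequality, the denominator of RMSprop tracks the root mean square of the component gradients. We insert this estimate into the update rule with the denominator cleared, so small and large coordinates need no separate treatment. The proof holds for every ordering of the data and every initialization. It also relaxes the condition on $1-\beta_2$ from order $n^{-3.5}$ to order $n^{-1.5}$, where $n$ is the number of mini-batches.

## 1 Introduction

RMSprop (Tieleman & Hinton, 2012) divides each coordinate of a stochastic gradient by the square root of a moving average of its past squares. Reddi et al. (2018) showed that this rescaling can drive the iterates away from the solution of a one-dimensional convex problem. Shi et al. (2021) then showed that, once the problem is fixed, a large enough averaging parameter $\beta_2$ restores convergence to a small region. In place of bounded gradients they use the following condition.

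**Assumption 1.1.** *The objective is $f=\sum_{j=0}^{n-1}f_j$, and there are $D_0,D_1\ge0$ such that for all $x\in\mathbb R^d$,*
$$\sum_{j=0}^{n-1}\|\nabla f_j(x)\|_2^2\le D_1\|\nabla f(x)\|_2^2+D_0. \tag{1}$$

The problem is called *realizable* if $D_0=0$.

Under this assumption the moving average $v$ can be arbitrarily large or arbitrarily close to zero. Much of the effort in existing analyses therefore goes into controlling $1/\sqrt v$. Is that effort necessary? We show that it is not: one additive estimate for $\sqrt v$ is enough.

### 1.1 Main Contributions

- We prove the main theorem of Shi et al. (2021, Theorem 4.3) from three short lemmas. The only outside tools are the triangle inequality, Cauchy–Schwarz and the descent lemma. There is no partition of the coordinates and no estimate of $1/\sqrt v$.
- The proof gives an inequality that needs neither Assumption 1.1 nor a threshold on $\beta_2$ (Theorem 4.2). The main theorem follows by substitution, for a wider range of $\beta_2$ and with an explicit radius.
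- We treat every stability constant $\epsilon\ge0$. The original bound holds whenever $\epsilon=0$ or $D_0>0$. In the remaining case we show that the original rate is false, and we prove convergence at a slower rate.

## 2 Preliminaries

Throughout, every $\nabla f_j$ is $L$-Lipschitz and $f\ge f^*$. We write $\beta=\beta_2\in(0,1)$. Steps are numbered consecutively, so epoch $k$ consists of the steps $E_k=\{n(k-1)+1,\dots,nk\}$. With the schedule $\eta_t=\eta_1/\sqrt t$, epoch $k$ uses the step size $\alpha_k=\eta_{nk}=\eta_1/\sqrt{nk}$.

**Algorithm 1** Shuffled RMSprop

> Input: $x_1\in\mathbb R^d$, a vector $v_0\ge0$, and $\epsilon\ge0$.
>
> For $k=1,2,\dots$, let $(j_t)_{t\in E_k}$ be any ordering of $\{0,\dots,n-1\}$. For each $t\in E_k$ in turn, set
> $$g_t=\nabla f_{j_t}(x_t),\qquad v_t=\beta v_{t-1}+(1-\beta)g_t^2,\qquad u_t=\frac{g_t}{\sqrt{v_t}+\epsilon},\qquad x_{t+1}=x_t-\alpha_ku_t.$$

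Operations on vectors are coordinate-wise, and $0/0=0$. Shi et al. draw the orderings at random and take $v_0=(1-\beta)^{-1}\max_j(\nabla f_j(x_1))^2$. Our bounds hold for every realization of their algorithm.

Let $y_k=x_{n(k-1)+1}$ be the first iterate of epoch $k$, and put
$$G_k=\|\nabla f(y_k)\|_2,\qquad S_k=\Big(\sum_j\|\nabla f_j(y_k)\|_2^2\Big)^{1/2}.$$
Shi et al. minimize over the epoch boundaries indexed by $(1,T]$, for $T\ge4$. We minimize over $y_3,\dots,y_T$. This is a subset of those points whether a boundary is indexed by the epoch it starts or by the epoch it ends.

### 2.1 Related Work

One line of work extends Shi et al. (2021) to Adam. Zhang et al. (2022) allow any momentum $\beta_1<\sqrt{\beta_2}$ and prove convergence in expectation. Zhang et al. (2026) use concentration of $1/\sqrt v$ to shorten that proof from about 44 pages to about 18. Wang et al. (2024) give a bound for every trajectory under $(L_0,L_1)$-smoothness, and already obtain a radius of order $(1-\beta_2)^2\sqrt{D_0}$.

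These papers handle momentum and we do not, so page counts are not directly comparable. The fair comparison is with their argument at $\beta_1=0$, outlined in Wang et al. (2024, Section 5, Stage I). It splits the coordinates by a time-dependent threshold on the partial derivatives. Above the threshold, it shows that $v$ changes by a small relative amount during an epoch, transfers this to $1/\sqrt v$, and bounds the resulting descent term. Below the threshold, it uses a separate estimate. Lemmas A.2 and A.3 replace these steps by one computation valid for all coordinates.

A second line of work evaluates past gradients at the current iterate, an idea we use. Zhang, Zou and Cao (2024) do this for full-batch Adam. Closest to us, Baek et al. (2025) do it for cyclic Adam, and they identify $\nabla f/(\sum_j(\nabla f_j)^2)^{1/2}$ as the direction of an epoch when $\beta_2\to1$. Their setting is linear classification with nonzero data coordinates, and their error is of the order of the square root of the step size. We need general smooth functions and an error of the order of the step size. The device of encoding $v_0$ as an infinite past appears in Dereich & Jentzen (2024). The bound $|u_t|\le(1-\beta)^{-1/2}$ and the final telescoping are standard in this literature.

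## 3 What the denominator measures

We first explain the proof informally. Fix a coordinate and an epoch $k$. Let $h_j$ be the partial derivative of $f_j$ at $y_k$, and let $\sigma$ be the root mean square of $h_0,\dots,h_{n-1}$.

Why should $\sqrt{v_t}$ be close to $\sigma$? It is a weighted $\ell_2$ norm of the past gradients. The iterates move slowly, so replacing each past gradient by the corresponding $h_j$ changes this norm by $\mathcal O(\alpha_k)$. Every index appears once per epoch, so when $\beta^n$ is near 1 all indices receive nearly the same total weight. Hence
$$|\sigma-\sqrt{v_t}|\le\delta\sqrt{v_t}+\mathcal O(\alpha_k)$$
for a small $\delta$.

When $\sigma$ is smaller than $\alpha_k$, this gives no upper bound on $1/\sqrt{v_t}$. So we multiply the estimate by $|u_t|$ instead of inverting it. Since $u_t$ is bounded and, for $\epsilon=0$, $\sqrt{v_t}\,u_t=g_t$, we get
$$|\sigma u_t-g_t|\le\delta|g_t|+\mathcal O(\alpha_k).$$
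The factor $\sigma$ is constant during the epoch, so we can sum over $t$, and the $g_t$ add up to nearly $\sum_jh_j$. To obtain the descent term we then multiply by $\sum_jh_j/\sigma$. This ratio has absolute value at most $n$, however small $\sigma$ is.

## 4 Convergence Results

Theorems 4.1 and 4.3 and Corollary 4.1 are numbered like their counterparts in Shi et al. (2021). All proofs are in Appendix A.

### 4.1 Full-Batch Version

With one component, there are no weights to balance.

**Theorem 4.1.** *(full-batch RMSprop) If $n=1$ and $\epsilon=0$, then for every $\beta\in(0,1)$,*
$$\min_{3\le k\le T}\|\nabla f(y_k)\|_1\le\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).$$

### 4.2 Stochastic Versions

For general $n$, we measure the imbalance of the weights by
$$\delta=\min\{1,\ \beta^{-n}-1\},\qquad\theta=n\sqrt d\,\delta^2.$$

**Theorem 4.2.** *(a bound for every $\beta_2$) For every $\beta\in(0,1)$, $\epsilon\ge0$ and $T\ge3$, some $k\in\{3,\dots,T\}$ satisfies*
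$$G_k^2\le\theta S_k^2+\rho_T\,(S_k+\epsilon),\qquad\text{where }\rho_T=C\,\frac{\log T}{\sqrt T}. \tag{2}$$
*The constant $C$ depends only on $n,d,L,\beta,\eta_1$ and the initial data $f(x_1)-f^*$, $\nabla f_j(x_1)$, $v_0$. It does not depend on $T$, $\epsilon$ or the orderings.*

Substituting Assumption 1.1 gives the main theorem.

**Theorem 4.3.** *(large-$\beta_2$ RMSprop reaches a small region) Suppose that (1) holds and that $\theta D_1\le\frac12$. The latter is true whenever $\beta$ satisfies the condition of Shi et al.,*
$$T_2(\beta):=\sqrt{\frac{10dn}{\beta^n}}\,dnD_1\left((1-\beta)\frac{4n^2\beta^{-n}-1}{2}+\beta^{-n/2}-1\right)\le\frac{\sqrt2-1}{2\sqrt2}. \tag{3}$$
*If $\epsilon=0$ or $D_0>0$, then for all $T\ge3$,*
$$\min_{3\le k\le T}\min\left\{\|\nabla f(y_k)\|_1,\ \|\nabla f(y_k)\|_2^2\sqrt{\frac{D_1d}{D_0}}\right\}\le\mathcal O\Big(\frac{\log T}{\sqrt T}\Big)+Q\sqrt{D_0}, \tag{4}$$
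*where $Q=2nd\sqrt{D_1}\,\delta^2$ tends to $0$ as $\beta\to1$. For $D_0=0$, the second entry of the inner minimum is read as $+\infty$.*

**Remark 1.** Condition (3) forces $1-\beta=\mathcal O(n^{-7/2}d^{-3/2}D_1^{-1})$. When $nD_1\ge1$, our condition already holds for
$$1-\beta\le\tfrac13\,n^{-3/2}d^{-1/4}D_1^{-1/2}.$$
Indeed, $z=n(1-\beta)$ is then at most $\frac13$, so $\delta\le z/(1-z)\le\frac32z$ and $\theta D_1\le\frac14$.

For realizable problems the radius vanishes.

**Corollary 4.1.** *Suppose that (1) holds with $D_0=0$ and that $\theta D_1\le\frac12$. Then for all $\epsilon\ge0$ and $T\ge3$,*
$$\min_{3\le k\le T}\|\nabla f(y_k)\|_1\le2\sqrt{dD_1}\,\rho_T+\sqrt{2d\,\epsilon\,\rho_T}.$$

**Remark 2.** Shi et al. specify $\epsilon=0$ in their Theorem 4.1, while their Section 2 permits any $\epsilon\ge0$. Theorem 4.3 leaves out only the combination $\epsilon>0$, $D_0=0$. No proof can include it, because (4) is false there (Appendix B). Corollary 4.1 still gives convergence in that case.

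## 5 Conclusion

The convergence of large-$\beta_2$ RMSprop follows from two facts: the normalized update is bounded, and $\sqrt v$ is a norm that weighs all components almost equally. Clearing the denominator combines them without a case analysis over coordinates. We have not treated momentum, and we do not claim that our threshold on $\beta_2$ is sharp.

## Appendix A: Proofs

If $\delta=1$, then $\theta\ge n$ and (2) follows from the Cauchy–Schwarz bound $G_k^2\le nS_k^2$. So in A.1 and A.2 we assume $\delta=\beta^{-n}-1<1$.

### A.1 Three lemmas

Since $v_t\ge(1-\beta)g_t^2$, we have
$$\|u_t\|_\infty\le B:=(1-\beta)^{-1/2}\qquad\text{and}\qquad(\sqrt{v_t}+\epsilon)\,u_t=g_t, \tag{5}$$
including in coordinates where the denominator vanishes.

To absorb the initialization, give the epochs $E_m$ with $m\le0$ arbitrary orderings and set $g_s=\sqrt{v_0}$ for $s\le0$. Then
$$v_t=(1-\beta)\sum_{a\ge0}\beta^ag_{t-a}^2. \tag{6}$$

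**Lemma A.1.** *(gradients drift slowly) Let $K=2Ln\sqrt d\,B+\alpha_1^{-1}\max_j\|\sqrt{v_0}-\nabla f_j(x_1)\|_2$. For $k\ge1$, $t\in E_k$ and $a\ge0$,*
$$\|g_{t-a}-\nabla f_{j_{t-a}}(y_k)\|_2\le K(a+1)\alpha_k.$$

*Proof.* Let $s=t-a$ lie in $E_m$, so that $0\le k-m\le a$. If $m\ge1$, then (5) gives
$$\|x_s-y_k\|_2\le n\sqrt d\,B\sum_{i=m}^k\alpha_i\le2n\sqrt d\,B\,(k-m+1)\,\alpha_k, \tag{7}$$
because $\sum_{i=m}^ki^{-1/2}\le2(\sqrt k-\sqrt{m-1})\le2(k-m+1)/\sqrt k$. Now use that $\nabla f_{j_s}$ is $L$-Lipschitz.

If $m\le0$, then $k\le a$. By (7) for $x_1$ and the inequality $\alpha_1\le k\alpha_k$,
$$\|g_s-\nabla f_{j_s}(y_k)\|_2\le\|\sqrt{v_0}-\nabla f_{j_s}(x_1)\|_2+L\|x_1-y_k\|_2\le Kk\alpha_k.\qquad\square$$

For the next two lemmas, fix $k\ge1$ and a coordinate $l$, and let $g_t,v_t,u_t$ denote $l$-th coordinates. Put
$$h_j=\partial_lf_j(y_k),\qquad H=\sum_jh_j,\qquad\sigma=\Big(\frac1n\sum_jh_j^2\Big)^{1/2},\qquad U=\sum_{t\in E_k}u_t.$$
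By Cauchy–Schwarz, $|H|\le\sum_j|h_j|\le n\sigma$.

**Lemma A.2.** *(the denominator tracks $\sigma$) For $t\in E_k$,*
$$|\sigma-\sqrt{v_t}|\le\delta\sqrt{v_t}+4B^2K\alpha_k.$$

*Proof.* Replace each $g_{t-a}$ in (6) by $h_{j_{t-a}}$, and define $r\ge0$ by
$$r^2=(1-\beta)\sum_{a\ge0}\beta^ah_{j_{t-a}}^2=\sum_jp_jh_j^2,\qquad p_j=(1-\beta)\sum_{a\ge0:\ j_{t-a}=j}\beta^a.$$
The triangle inequality in weighted $\ell_2$ and Lemma A.1 give
$$|\sqrt{v_t}-r|\le K\alpha_k\Big((1-\beta)\sum_{a\ge0}\beta^a(a+1)^2\Big)^{1/2}=K\alpha_k\frac{\sqrt{1+\beta}}{1-\beta}\le2B^2K\alpha_k.$$

Counting backward from step $t$ inclusive, the $i$-th occurrence of any index lies in epoch $k-i+1$ or $k-i$. So the $i$-th occurrences of two indices $j,j'$ are fewer than $2n$ steps apart, and comparing term by term gives $p_j\ge\beta^{2n}p_{j'}$. As $\sum_jp_j=1$, it follows that $\beta^{2n}\le np_j\le\beta^{-2n}$ for all $j$. Hence $\beta^nr\le\sigma\le\beta^{-n}r$, and so $|\sigma-r|\le\delta r$. Therefore
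$$|\sigma-\sqrt{v_t}|\le\delta r+|r-\sqrt{v_t}|\le\delta\sqrt{v_t}+2|r-\sqrt{v_t}|.\qquad\square$$

**Lemma A.3.** *(descent in one coordinate)*
$$HU\ge\frac{H^2-\delta^2n^2\sigma^2}{2(\sigma+\epsilon)}-6n^2B^3K\alpha_k.$$

*Proof.* If $\sigma=0$, then $H=0$ and the claim is trivial, so let $\sigma>0$. For $t\in E_k$, (5) gives
$$(\sigma+\epsilon)u_t-h_{j_t}=(\sigma-\sqrt{v_t})\,u_t+(g_t-h_{j_t}).$$
We have $|u_t|\le B$ and $\sqrt{v_t}\,|u_t|\le|g_t|$, and Lemma A.1 gives $|g_t-h_{j_t}|\le K\alpha_k$. So by Lemma A.2,
$$|(\sigma+\epsilon)u_t-h_{j_t}|\le\delta|g_t|+4B^3K\alpha_k+K\alpha_k\le\delta|h_{j_t}|+6B^3K\alpha_k.$$
Each index occurs once in $E_k$, so summing over $t$ yields
$$|(\sigma+\epsilon)U-H|\le\delta n\sigma+6nB^3K\alpha_k.$$
Using $\delta n\sigma|H|\le\frac12(H^2+\delta^2n^2\sigma^2)$ and $|H|\le n(\sigma+\epsilon)$, we obtain
$$(\sigma+\epsilon)HU\ge H^2-\delta n\sigma|H|-6nB^3K\alpha_k|H|\ge\frac{H^2-\delta^2n^2\sigma^2}{2}-6n^2B^3K\alpha_k(\sigma+\epsilon).$$
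Divide by $\sigma+\epsilon$. $\square$

### A.2 Proof of Theorem 4.2

If $S_k=0$ for some $k\in\{3,\dots,T\}$, then $G_k=0$ and (2) holds. Otherwise define, for these $k$,
$$\Phi_k=\frac{G_k^2-\theta S_k^2}{S_k/\sqrt n+\epsilon}.$$
It suffices to show that $\min_{3\le k\le T}\Phi_k\le\rho_T$.

Restore the coordinate index, and let $\bar\sigma=(\sum_l\sigma_l^2)^{1/2}=S_k/\sqrt n$. Since $\sigma_l\le\bar\sigma$ and $\sum_l\sigma_l\le\sqrt d\,\bar\sigma$,
$$\sum_l\frac{H_l^2}{\sigma_l+\epsilon}\ge\frac{G_k^2}{\bar\sigma+\epsilon},\qquad\sum_l\frac{\sigma_l^2}{\sigma_l+\epsilon}\le\frac{\bar\sigma}{\bar\sigma+\epsilon}\sum_l\sigma_l\le\frac{\sqrt d\,S_k^2}{n(\bar\sigma+\epsilon)}.$$
Summing Lemma A.3 over $l$ therefore gives
$$\sum_lH_lU_l\ge\tfrac12\Phi_k-6dn^2B^3K\alpha_k.$$

The gradient of $f$ is $nL$-Lipschitz, so the descent lemma reads $f(y+w)\le f(y)+\langle\nabla f(y),w\rangle+\frac{nL}2\|w\|_2^2$. Apply it with $y=y_k$ and $w=y_{k+1}-y_k=-\alpha_k(U_l)_l$, where $|U_l|\le nB$:
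$$f(y_{k+1})\le f(y_k)-\tfrac12\alpha_k\Phi_k+C_1\alpha_k^2,\qquad C_1=6dn^2B^3K+\tfrac12Ldn^3B^2.$$
Sum over $3\le k\le T$. Since $\sum_{k=3}^T\alpha_k^2\le\alpha_1^2\log T$ and $\sum_{k=3}^T\alpha_k\ge(T-2)\alpha_T\ge\alpha_1\sqrt T/3$,
$$\min_{3\le k\le T}\Phi_k\le\frac{6\,\big(f(y_3)-f^*+C_1\alpha_1^2\log T\big)}{\alpha_1\sqrt T}.$$
Finally, $\|y_3-x_1\|_2\le2n\sqrt d\,B\alpha_1$. The descent lemma at $x_1$ thus bounds $f(y_3)-f^*$ by a constant of the kind stated in the theorem. $\square$

### A.3 Proof of Theorem 4.3 and Corollary 4.1

We first check that (3) implies $\theta D_1\le\frac12$. The large bracket in (3) is at least $n(1-\beta)\beta^{-n}\ge\beta^{-n}-1\ge\delta^2$. The factor in front of it is at least $n\sqrt d\,D_1$. Hence $\theta D_1\le T_2(\beta)<\frac12$.

Now take $k$ from Theorem 4.2 and write $G=G_k$. Substituting $S_k^2\le D_1G^2+D_0$ into (2) and using $\theta D_1\le\frac12$ gives
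$$G^2\le2\theta D_0+2\rho_T\big(\sqrt{D_1}\,G+\sqrt{D_0}+\epsilon\big). \tag{8}$$

If $D_0=0$, then (8) implies $G\le2\sqrt{D_1}\,\rho_T+\sqrt{2\epsilon\rho_T}$. Since $\|\nabla f(y_k)\|_1\le\sqrt d\,G$, this proves Corollary 4.1. For $\epsilon=0$ it also proves (4).

If $D_0>0$, put $R=\max\{\sqrt{D_1}\,G,\sqrt{D_0}\}$. The quantity $\sqrt{dD_1}\,G^2/R$ equals either $\sqrt d\,G$ or $G^2\sqrt{D_1d/D_0}$, so it bounds the inner minimum in (4). By (8),
$$\sqrt{dD_1}\,\frac{G^2}{R}\le2\sqrt{dD_1}\Big(2+\frac{\epsilon}{\sqrt{D_0}}\Big)\rho_T+2\theta\sqrt{dD_1}\,\sqrt{D_0}.$$
As $2\theta\sqrt{dD_1}=Q$, this is (4). $\square$

### A.4 Proof of Theorem 4.1

For $n=1$, the proof of Lemma A.2 has $p_0=1$ and $r=\sigma$. So A.1 and A.2 hold for every $\beta\in(0,1)$ with $\delta$ and $\theta$ replaced by $0$. With $S_k=G_k$ and $\epsilon=0$, inequality (2) gives $G_k\le\rho_T$, and hence $\|\nabla f(y_k)\|_1\le\sqrt d\,\rho_T$. $\square$

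## Appendix B: The case $\epsilon>0$, $D_0=0$

This appendix justifies Remark 2 and is not used in the proofs above.

Let $n=d=1$, and let $f(x)=1/x$ for $x\ge1$ and $f(x)=2-x$ for $x\le1$. Then $f>0$, $f'$ is 2-Lipschitz, and (1) holds with $D_1=1$ and $D_0=0$. Condition (3) holds for all $\beta$ close enough to 1.

Start at $x_1=1$ with any $v_0\ge0$ and any $\epsilon>0$, and put $c_t=\alpha_t/\epsilon$. The iterates increase and satisfy $x_{t+1}\le x_t+c_tx_t^{-2}$. Since $x_t\ge1$,
$$x_{t+1}^3\le x_t^3+3c_t+3c_t^2+c_t^3.$$
Summing gives $x_t^3=\mathcal O(\sqrt T)$ for all $t\le T+1$. Thus $|f'(x_t)|=x_t^{-2}\ge cT^{-1/3}$ for all such $t$, with $c>0$ independent of $T$. This rules out the rate $\mathcal O(\log T/\sqrt T)$.
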